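# SHARP SOLVABILITY THRESHOLDS AND A PERTURBED THREE-STEP ALGORITHM FOR NONLINEAR MIXED QUASI-VARIATIONAL INEQUALITIES IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completely generalized nonlinear mixed quasi-variational inequalities in an arbitrary real Banach space, for m-accretive operators whose resolvents are Lipschitz continuous in the state. For continuous data with a surjective inner mapping, we find the exact threshold for this Lipschitz constant below which every such problem has a unique solution. If the data are uniformly continuous and the inner mapping is strongly accretive, a perturbed three-step algorithm with errors and explicit inner steps converges strongly in the whole of this range. When the inner mapping is the identity and the single-valued part is $\sigma$-strongly accretive and $L$-Lipschitz, the best threshold valid in all Banach spaces is given by a scalar extremal problem. For constraints described by sunny nonexpansive retractions and $L\ge4\sigma$, it equals $\sigma/(\sigma+L)$.

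2020 *Mathematics Subject Classification*: 47J20, 49J40, 47H06.

*Key words and phrases*: Quasi-variational inequality; m-accretive operator; Perturbed three-step iterative algorithm with errors; Sunny nonexpansive retraction; Sharp threshold.

## 1. Introduction

In a quasi-variational inequality the constraint moves with the unknown, and a basic question is how fast it may move before existence or uniqueness is lost. In 1994, Hassouni and Moudafi [8] treated variational inclusions by a perturbed resolvent method. In 2000, Huang, Bai, Cho and Kang [9] let the monotone operator depend on the state. In 2006, Liu, Zhu, Kang and Ume [13, Theorem 4.1] obtained existence, uniqueness and convergence of a perturbed three-step algorithm for a wider class of problems. Their theorem needs a Hilbert space, Lipschitz data, and constants for which a single resolvent step is a contraction.

The later progress is easiest to describe for an operator which is $\sigma$-strongly monotone and $L$-Lipschitz, with projections that are $\mu$-Lipschitz in the state. The one-step argument gives the condition $\mu<1-\sqrt{1-\sigma^2/L^2}$ of Noor and Oettli [16]. In 2011, Nesterov and Scrimali [15] relaxed it to $\mu<\sigma/L$. In 2020, Wachsmuth [18] showed that this bound is sharp, and improved it for gradient operators and translated sets. These are Hilbert space results. The resolvent technique has also been carried to Banach spaces; see, for example, [10, 11]. The usual tool there is Xu's inequality [19] for $q$-uniformly smooth spaces, $1<q\le2$, with which the one-step argument allows only $\mu=O((\sigma/L)^{q/(q-1)})$.

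In this paper we treat the problem of [13] with no assumption on the geometry of the Banach space. We replace the contraction condition by a condition which is exact for each choice of the single-valued data, apart from the case of equality (Theorems 4.1 and 4.2). Existence requires only continuous data and a surjective inner mapping $g$. Convergence holds for uniformly continuous data and strongly accretive $g$, once explicit inner steps are added to the algorithm of [13].

For $g=I$ we then determine the best threshold valid in all Banach spaces in terms of $\sigma$ and $L$ (Theorem 4.3). For retractions, $\mu<\sigma/(\sigma+L)$ is always sufficient, and for $L\ge4\sigma$ this is sharp already in dimension three. Thus the Hilbert space order $\sigma/L$ survives in every Banach space, although the bound $\sigma/L$ itself fails in some Banach space whenever $L>\sigma$. Theorem 4.4 gives explicit conditions for general $g$, including a stronger one under which the unmodified algorithm of [13] converges.

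The idea of freezing the state and solving the resulting problem by inner iterations is taken from [15]. Counterexamples built from a line and a rank-one displacement appear in [18].

## 2. Preliminaries

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$ and identity $I$. We write $\operatorname{Lip}(A)$ for the least Lipschitz constant of $A$, and
$$D(x)=\{x^*\in X^*:\|x^*\|\le1,\ x^*(x)=\|x\|\}.$$
Let $W:X\times X\to2^X$ be such that every $W(\cdot,y)$ is m-accretive (Definition 2.1). Given $g,a,b,c,d:X\to X$, $N:X^3\to X$ and $f\in X$, we seek $u\in X$ with
$$f\in g(u)-N(a(u),b(u),c(u))+W(g(u),d(u)).\tag{2.1}$$
For a parameter $\rho>0$, put
$$Mx=N(a(x),b(x),c(x)),\qquad T=g-M,\qquad Ex=g(x)-\rho(Tx-f).$$
Every mapping $T:X\to X$ arises in this way. Two special cases should be noted.

(a) If $X$ is a Hilbert space, m-accretive means maximal monotone, and (2.1) is the problem of [13].

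(b) Let each $Q_y$ be a sunny nonexpansive retraction, that is, a nonexpansive mapping of $X$ with $Q_y(Q_yz+t(z-Q_yz))=Q_yz$ for $t\ge0$. Put $W(v,y)=\{z-v:Q_yz=v\}$. All resolvents of $W(\cdot,y)$ equal $Q_y$, and we say that $W$ is of *retraction type*. For $g=d=I$, problem (2.1) becomes $u=Q_u(u-Tu+f)$. With metric projections in a Hilbert space, this is the problem of [15, 16, 18].

**Definition 2.1.** An operator $B:X\to2^X$ is *accretive* if, whenever $w\in Bx$ and $w'\in Bx'$, some $x^*\in D(x-x')$ satisfies $x^*(w-w')\ge0$. It is *m-accretive* if in addition $I+\rho B$ is onto for one, equivalently every, $\rho>0$. A mapping $A:X\to X$ is *$\sigma$-strongly accretive*, where $\sigma>0$, if
$$x^*(Ax-Ay)\ge\sigma\|x-y\|,\quad\forall x,y\in X,\ x^*\in D(x-y).$$

For continuous $A$, it is equivalent to require the last inequality for some $x^*\in D(x-y)$. The resolvent $J^B_\rho=(I+\rho B)^{-1}$ of an m-accretive operator is single-valued and nonexpansive. See [7] for these facts. As in [13], the dependence on the state is measured by
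$$\|J_\rho^{W(\cdot,x)}z-J_\rho^{W(\cdot,y)}z\|\le\mu\|x-y\|,\quad\forall x,y,z\in X.\tag{2.2}$$

**Definition 2.2.** For m-accretive operators, $B_n\xrightarrow{G}B$ means that each point of the graph of $B$ is the limit of a sequence $(x_n,w_n)$ with $w_n\in B_nx_n$.

Since $J_\rho^{B_n}(x_n+\rho w_n)=x_n$ and resolvents are nonexpansive, this implies $J_\rho^{B_n}z\to J_\rho^Bz$ for every $z$.

**Definition 2.3.** Let $\mathcal P$ be the set of operators $Pz=t\,x^*(z)v$ with $\|v\|=1$, $x^*\in D(v)$ and $0\le t\le1$. The *solvability threshold* of $(g,T)$ is
$$\gamma_\rho=\gamma_\rho(g,T)=\inf\left\{\frac{\|g(x)-g(y)-P(Ex-Ey)\|}{\|x-y\|}:x\ne y,\ P\in\mathcal P\right\}.$$
It does not depend on $f$, $d$ or $W$.

**Definition 2.4.** Let $\chi\in\{0,1\}$. A mapping $A:X\to X$ is of *class $\chi$* if for every $\eta>0$ there is $L_\eta>0$ such that
$$\|Ax-Ay\|\le L_\eta\|x-y\|+\chi\eta,\quad\forall x,y\in X.$$

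Class 0 consists of the Lipschitz mappings. Subdividing the segment $[x,y]$ shows that class 1 consists of the uniformly continuous mappings.

**Lemma 2.1.** ([12]) *Let nonnegative sequences satisfy $\alpha_{n+1}\le(1-t_n)\alpha_n+t_n\beta_n+\nu_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\beta_n\to0$ and $\sum\nu_n<\infty$. Then $\alpha_n\to0$.*

**Lemma 2.2.** ([1, 14]) *If $A:X\to X$ is continuous and accretive and $B$ is m-accretive, then $A+B$ is m-accretive. In particular, a continuous strongly accretive mapping of $X$ into itself is onto.*

**Lemma 2.3.** (a) *For $P\in\mathcal P$ and $z\in X$, some $z^*\in D(Pz)$ satisfies $z^*(z)\ge\|Pz\|$.*

(b) *For $P\in\mathcal P$ and $e\in X$, the mapping $z\mapsto Pz+e$ equals $J_\rho^B$ for an m-accretive $B$.*

(c) *If $B$ is m-accretive and $z,z'\in X$, then $J_\rho^Bz-J_\rho^Bz'=P(z-z')$ for some $P\in\mathcal P$.*

*Proof.* For (a), write $Pz=t\,x^*(z)v$ and take $z^*=\pm x^*$ with $z^*(z)\ge0$.

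For (b), let $B$ have graph $\{(Pz+e,(z-Pz-e)/\rho):z\in X\}$. It is accretive by (a), applied to differences, and $z\in(I+\rho B)(Pz+e)$ for every $z$.

For (c), put $w=J_\rho^Bz-J_\rho^Bz'$. If $w=0$, take $P=0$. Otherwise accretivity gives $x^*\in D(w)$ with $x^*(z-z')\ge\|w\|$. Take $v=w/\|w\|$ and $t=\|w\|/x^*(z-z')$. ∎

The next lemma uses an identity familiar from the theory of Mann iterations in Banach spaces; compare [4].

**Lemma 2.4.** *Let $A$ be of class $\chi$, let $0<\varepsilon\le1$ and $\sigma>0$, and suppose that*
$$x^*(Ax-Ay)\ge\sigma(\|x-y\|-\chi\varepsilon/8),\quad\forall x,y\in X,\ x^*\in D(x-y).$$
*There is $\delta>0$ with the following property. If $0<\lambda\le\delta$, $z\in X$, $r\ge\max\{\|z_0-z\|,\chi\}$ and*
$$\|z_{i+1}-z\|\le\|z_i-z-\lambda(Az_i-Az)\|+\lambda\delta r,\quad0\le i<K,$$
*then $\|z_K-z\|\le r$. If also $K\lambda\ge1/\delta$, then $\|z_K-z\|\le\varepsilon r$.*

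*Proof.* Put $\eta=\sigma\varepsilon/8$ and $L=L_\eta$. Choose $\delta\le1/\sigma$ with $\delta(L(L+\eta)+2)\le2\eta$. For $\|h\|\le r$, set $A_0h=A(z+h)-Az$ and $h^+=h-\lambda A_0h$. Then
$$h^++\lambda A_0h^+=h+\lambda(A_0h^+-A_0h).\tag{2.3}$$
We have $\|A_0h\|\le(L+\eta)r$, and hence $\|A_0h^+-A_0h\|\le(\lambda L(L+\eta)+\eta)r$. Applying an element of $D(h^+)$ to (2.3) gives
$$(1+\lambda\sigma)\|h^+\|\le\|h\|+\lambda r(\lambda L(L+\eta)+2\eta).$$
Consequently, whenever $\|z_i-z\|\le r$,
$$(1+\lambda\sigma)\|z_{i+1}-z\|\le\|z_i-z\|+\lambda\sigma\varepsilon r/2.$$
By induction $\|z_i-z\|\le r$ for all $i\le K$, and $\|z_K-z\|\le\varepsilon r/2+(1+\lambda\sigma)^{-K}r$. If $K\lambda\ge1/\delta$, then $(1+\lambda\sigma)^{-K}\le\delta/\sigma\le\varepsilon/8$. ∎

## 3. A Perturbed Three-step Iterative Algorithm with Errors

We begin with the problem in which the state is frozen. For an m-accretive operator $B$, consider
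$$f\in Tu+B(g(u)).\tag{3.1}$$
By the definition of the resolvent, for any $\lambda>0$ this is equivalent to
$$g(u)=J_\lambda^B(g(u)-\lambda(Tu-f)).\tag{3.2}$$

**Lemma 3.1.** *Let $g$ and $T$ be continuous, let $g$ be onto, and let $\gamma=\gamma_\rho>0$. Then:*

(a) *$g$ is bijective and $\operatorname{Lip}(g^{-1})\le1/\gamma$;*

(b) *$\rho\,x^*(Tx-Ty)\ge\gamma\|x-y\|$ for all $x,y\in X$ and $x^*\in D(g(x)-g(y))$;*

(c) *for every m-accretive $B$, problem (3.1) has a unique solution $u_B$, and*
$$\gamma\|x-u_B\|\le\|g(x)-J_\rho^B(Ex)\|,\quad\forall x\in X.\tag{3.3}$$

*Proof.* Taking $P=0$ in Definition 2.3 gives (a).

For (b), let $x\ne y$, $w=g(x)-g(y)$ and $x^*\in D(w)$. The operators $Pz=t\,x^*(z)w/\|w\|$ give
$$\big|\,\|w\|-t\,x^*(Ex-Ey)\big|\ge\gamma\|x-y\|>0,\quad0\le t\le1.$$
The expression inside the absolute value is positive at $t=0$ and never vanishes. At $t=1$ it equals $\rho\,x^*(Tx-Ty)$. This proves (b).

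By (a) and (b), $A=T\circ g^{-1}-f$ is continuous and accretive, so $A+B$ is m-accretive by Lemma 2.2. Choose $z_0\in X$, and put $z_{i+1}=J_1^{A+B}z_i$ and $y_i=g^{-1}(z_i)$. Then $z_{i-1}-z_i-Az_i\in Bz_i$ for $i\ge1$. Accretivity of $B$ and (b) yield
$$\|z_{i+1}-z_i\|+\frac\gamma\rho\|y_{i+1}-y_i\|\le\|z_i-z_{i-1}\|.$$
Thus $\sum\|y_{i+1}-y_i\|<\infty$, and $y_i$ converges to a point $u_B$. By continuity $z_i\to g(u_B)$, which is therefore a fixed point of $J_1^{A+B}$. Hence $u_B$ solves (3.1).

Finally, by (3.2) and Lemma 2.3(c), for each $x$ there is $P\in\mathcal P$ with
$$g(x)-J_\rho^B(Ex)=g(x)-g(u_B)-P(Ex-Eu_B).$$
This gives (3.3), and with it uniqueness. ∎

We now approximate $u_B$ using only evaluations of $g$, $T$ and a resolvent of $B$. Let $\pi=(\lambda,\tau,K,K')$, where $\lambda,\tau>0$ and $K,K'$ are positive integers, and write
$$|\pi|=\max\{\lambda,\ \tau,\ 1/(K\lambda),\ 1/(K'\tau)\}.$$
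Put $G_z(y)=y-\tau(g(y)-z)$. Starting from $y_0=x$ and $z_0=g(x)$, compute
$$z_{i+1}=J_\lambda^B(z_i-\lambda(Ty_i-f)),\qquad y_{i+1}=G_{z_{i+1}}^{K'}(y_i),\qquad0\le i<K,\tag{3.4}$$
where the exponent denotes iteration. Define $\Phi_\pi^B(x)=y_K$.

**Algorithm 3.1.** Let every $W_n(\cdot,y)$ be m-accretive, let $\pi_n$ be parameters as above, and put $F_nx=\Phi_{\pi_n}^{W_n(\cdot,d(x))}(x)$. From $u_0\in X$, compute
$$\begin{aligned}
w_n&=(1-a_n''-b_n'')u_n+a_n''F_nu_n+b_n''r_n,\\
v_n&=(1-a_n'-b_n')u_n+a_n'F_nw_n+b_n'q_n,\\
u_{n+1}&=(1-a_n-b_n)u_n+a_nF_nv_n+b_np_n.
\end{aligned}$$
The error sequences $\{p_n\},\{q_n\},\{r_n\}$ are bounded, and each right side is a convex combination. We require
$$\sum a_n=\infty,\qquad a_n'b_n''\to0,\qquad b_n'\to0,$$
and either $\sum b_n<\infty$ or $b_n=a_nh_n$ with $0\le h_n\to0$.

**Remark 3.1.** The conditions on the coefficients are those of [13]. The choice $\pi_n=(\rho,1,1,1)$ gives $F_nx=x-g(x)+J_\rho^{W_n(\cdot,d(x))}(Ex)$, and hence exactly the algorithm of [13].

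**Lemma 3.2.** *Let $g$ and $T$ be of class $\chi$, let $g$ be strongly accretive, and let $\gamma=\gamma_\rho>0$. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$\|\Phi_\pi^B(x)-u_B\|\le\varepsilon(\|x-u_B\|+\chi)$$
*for all $|\pi|\le\delta$, all m-accretive $B$ and all $x,f\in X$.*

*Proof.* By Lemma 2.2, $g$ is onto, so Lemma 3.1 applies. It suffices to prove the estimate for $\varepsilon\le1$ with an extra factor independent of $\varepsilon$.

The mapping $A=T\circ g^{-1}$ is of class $\chi$. Choose $L_g$ with $\|g(x)-g(y)\|\le L_g\|x-y\|+\chi\varepsilon/8$. By Lemma 3.1(b), $A$ satisfies the hypothesis of Lemma 2.4 with $\sigma=\gamma/(\rho L_g)$. Let $\delta_1$ be the resulting constant.

Choose $L_T$ with $\|Tx-Ty\|\le L_T\|x-y\|+\chi\delta_1/2$, and put
$$\varepsilon_1=\min\{\varepsilon,\delta_1/(2L_T)\},\qquad C=1+2/\gamma.$$
Let $\delta_2$ be the constant of Lemma 2.4 for the mapping $g$ and accuracy $\varepsilon_1/C$. Set $\delta=\min\{\delta_1,\delta_2\}$.

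Write $z=g(u_B)$ and $r=\|g(x)-z\|+\chi$. We claim that the points in (3.4) satisfy
$$\|z_i-z\|\le r,\qquad\|y_i-g^{-1}(z_i)\|\le\varepsilon_1r.\tag{3.5}$$
This is clear for $i=0$. Suppose it holds up to $i$. For $j\le i$ we have $\|Ty_j-Az_j\|\le\delta_1r$, so (3.2) and nonexpansiveness give
$$\|z_{j+1}-z\|\le\|z_j-z-\lambda(Az_j-Az)\|+\lambda\delta_1r.\tag{3.6}$$
Lemma 2.4 yields $\|z_{i+1}-z\|\le r$. It follows that $\|y_i-g^{-1}(z_{i+1})\|\le\varepsilon_1r+2r/\gamma\le Cr$. Apply Lemma 2.4 to the iterates of $G_{z_{i+1}}$, with center $g^{-1}(z_{i+1})$ and radius $Cr$. This gives the second inequality of (3.5) for $i+1$, and proves the claim.

Thus (3.6) holds for all $j<K$, and Lemma 2.4 gives $\|z_K-z\|\le\varepsilon r$. Hence $\|y_K-u_B\|\le(1+1/\gamma)\varepsilon r$. Finally, $r\le L_1\|x-u_B\|+2\chi$, where $L_1$ is the constant of Definition 2.4 for $g$ and $\eta=1$. ∎

## 4. Existence and Convergence

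We first prove the general result and its converse, and then evaluate the threshold.

**Theorem 4.1.** *Let $X$ be any real Banach space. Suppose that $g$ and $T$ are continuous, $g$ is onto, $d$ is $s$-Lipschitz, $W$ satisfies (2.2), and*
$$\mu s<\gamma_\rho.\tag{4.1}$$

(a) *For every $f$, problem (2.1) has a unique solution $u$, and*
$$(\gamma_\rho-\mu s)\|x-u\|\le\|g(x)-J_\rho^{W(\cdot,d(x))}(Ex)\|,\quad\forall x\in X.$$

*Suppose further that $g$ is strongly accretive, every $W_n$ satisfies (2.2) with the same $\rho$ and $\mu$, and $W_n(\cdot,y)\xrightarrow{G}W(\cdot,y)$ for each $y$.*

(b) *If $g$ and $T$ are uniformly continuous and $|\pi_n|\to0$, the sequence of Algorithm 3.1 converges strongly to $u$.*

(c) *If $g$ and $T$ are Lipschitz, there is $\delta>0$, depending only on $g,T,\rho$ and $\mu s$, such that it converges strongly to $u$ whenever $|\pi_n|\le\delta$ for all $n$. If moreover $W_n=W$ and $b_n=b_n'=b_n''=0$, then*
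$$\|u_{n+1}-u\|\le\Big(1-\frac{a_n}2\Big(1-\frac{\mu s}{\gamma_\rho}\Big)\Big)\|u_n-u\|.$$

*Proof.* Write $\gamma=\gamma_\rho$, $\kappa=\mu s/\gamma<1$ and $J^x=J_\rho^{W(\cdot,d(x))}$. Let $Sx$ be the solution of (3.1) for $B=W(\cdot,d(x))$. The solutions of (2.1) are precisely the fixed points of $S$. Since $g(Sx)=J^x(ESx)$, inequalities (3.3) and (2.2) give
$$\gamma\|Sx-Sy\|\le\|J^x(ESx)-J^y(ESx)\|\le\mu s\|x-y\|.$$
So $S$ has a unique fixed point $u$. Again by (3.3),
$$\gamma\|x-u\|\le\|g(x)-J^u(Ex)\|\le\|g(x)-J^x(Ex)\|+\mu s\|x-u\|.$$
This proves (a).

Next, let $S_nx$ solve (3.1) for $B=W_n(\cdot,d(x))$. Graph convergence implies
$$d_n:=\|J_\rho^{W_n(\cdot,d(u))}(Eu)-g(u)\|\to0.$$
Applying (3.3) at the point $u$, and then (2.2), we obtain
$$\|S_nx-u\|\le\kappa\|x-u\|+d_n/\gamma.$$
If the estimate of Lemma 3.2 holds for $\pi_n$ with accuracy $\varepsilon_n$, then
$$\begin{aligned}
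\|F_nx-u\|&\le\|S_nx-u\|+\varepsilon_n(\|x-u\|+\|S_nx-u\|+\chi)\\
&\le(\kappa+2\varepsilon_n)\|x-u\|+(1+\varepsilon_n)d_n/\gamma+\chi\varepsilon_n.
\end{aligned}$$
In case (b), take $\chi=1$. For large $n$, Lemma 3.2 supplies such accuracies with $\varepsilon_n\to0$. In case (c), take $\chi=0$, $\varepsilon_n=(1-\kappa)/4$, and the corresponding $\delta$. In both cases, with $\theta=(1+\kappa)/2$,
$$\|F_nx-u\|\le\theta\|x-u\|+\beta_n,\quad\forall x\in X,\qquad\text{where }\beta_n\to0.\tag{4.2}$$
This holds for all large $n$ in case (b), and for all $n$ in case (c).

Let $C$ bound $\|p_n-u\|$, $\|q_n-u\|$ and $\|r_n-u\|$. Using (4.2) in the three steps in turn gives
$$\begin{aligned}
\|w_n-u\|&\le\|u_n-u\|+\beta_n+Cb_n'',\\
\|v_n-u\|&\le\|u_n-u\|+2\beta_n+C(a_n'b_n''+b_n'),\\
\|u_{n+1}-u\|&\le(1-(1-\theta)a_n)\|u_n-u\|+a_n\big(3\beta_n+C(a_n'b_n''+b_n')\big)+Cb_n.
\end{aligned}$$
Under either condition on $b_n$, Lemma 2.1 gives $u_n\to u$. Under the last assumptions of (c) we have $\beta_n=0$, and the stated rate follows. ∎

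**Theorem 4.2.** *Let $X,g,T,f$ and $\rho$ be arbitrary, and let $\mu,s>0$ satisfy $\mu s>\gamma_\rho$. Then there is $W$ satisfying (2.2) for which (2.1), with $d=sI$, has at least two solutions. If $g$ is not onto, there is $W$ independent of its second argument for which (2.1) has no solution.*

*Proof.* Choose $x_0\ne x_1$ and $P\in\mathcal P$ such that the vectors $e_i=g(x_i)-PEx_i$ satisfy $\|e_1-e_0\|\le\mu s\|x_1-x_0\|$. Take $\psi\in X^*$ with $\psi(x_1-x_0)=1$ and $\|\psi\|=1/\|x_1-x_0\|$. By Lemma 2.3(b), we may define $W$ by
$$J_\rho^{W(\cdot,y)}z=Pz+e_0+\psi(y/s-x_0)(e_1-e_0).$$
Then (2.2) holds, and $J_\rho^{W(\cdot,sx_i)}(Ex_i)=g(x_i)$ for $i=0,1$. So both points solve (2.1).

For the last assertion, use the operator with graph $\{e\}\times X$, where $e\notin g(X)$. ∎

To express the threshold through the usual constants, fix $0<\sigma<L$. Let $Y$ be the Banach space of real functions $\varphi\in C^\infty[0,\infty)$ with
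$$\|\varphi\|_Y=\sup_{k\ge0,\ t\ge0}L^{-k}e^{\sigma t}|\varphi^{(k)}(t)|<\infty,$$
and let $U$ be its closed unit ball. Define
$$\Lambda_\rho=\max_{\varphi\in U}\big(\varphi(0)+\rho\varphi'(0)\big),\qquad R=\max\{\varphi'(0):\varphi\in U,\ \varphi(0)=0\}.$$
The maxima exist by the Arzelà–Ascoli theorem. The use of differentiation on a function space as an extremal operator comes from the theory of numerical ranges [3].

**Lemma 4.1.** (a) $\inf_{\rho>0}\Lambda_\rho/\rho=R$.

(b) *$\sqrt{L^2-\sigma^2}\le R\le L$, and $R=L$ if $L\ge4\sigma$.*

(c) $\Lambda_\rho\le e^{-\rho\sigma}+\rho^2L^2/2$.

*Proof.* Clearly $R\le L$ and $\Lambda_\rho\ge\rho R$. The functional $\varphi\mapsto\varphi'(0)$ has norm $R$ on the hyperplane $\varphi(0)=0$. A norm-preserving extension to $Y$ has the form $\varphi'(0)+\nu\varphi(0)$. Testing it on $e^{-Lt}\in U$ gives $|\nu-L|\le R\le L$, so $\nu\ge0$. For $\varepsilon>0$ and $\rho=1/(\nu+\varepsilon)$ we get $\Lambda_\rho/\rho\le R+\varepsilon$. This proves (a).

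The function $e^{-\sigma t}\sin(\sqrt{L^2-\sigma^2}\,t)$ gives the lower bound in (b). For the last part of (b), rescale $t$ so that $L=1$ and $\sigma\le1/4$, and take
$$\varphi(t)=\sqrt2\,e^{-t/2}\sin\omega,\qquad\omega=t/\sqrt2.\tag{4.3}$$
Then $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''+\varphi'+\frac34\varphi=0$. For $k=0,1,2$, the functions $e^{t/2}\varphi^{(k)}(t)$ are
$$\sqrt2\sin\omega,\qquad\cos\omega-\frac{\sin\omega}{\sqrt2},\qquad-\cos\omega-\frac{\sin\omega}{2\sqrt2}.$$
Each has modulus at most $e^{t/4}$:

- The first is bounded by $\min\{t,\sqrt2\}$. The function $te^{-t/4}$ increases on $[0,\sqrt2]$, and $e^{\sqrt2/4}>1+\sqrt2/4+1/16>\sqrt2$.
- The second is bounded by $1$ for $t\le2$, and by $\sqrt{3/2}<e^{t/4}$ for $t\ge2$.
- The third is bounded by $1+t/4$.

Since $\varphi^{(k+3)}=\frac14\varphi^{(k+1)}+\frac34\varphi^{(k)}$, induction gives $|\varphi^{(k)}(t)|\le e^{-t/4}$ for all $k$. Hence $\varphi\in U$ and $R=1$.

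Finally, Taylor's formula gives $\varphi(0)+\rho\varphi'(0)\le\varphi(\rho)+\rho^2L^2/2$ for every $\varphi\in U$. This proves (c). ∎

The next proof linearizes $T$ by averaging derivatives and passing to a dual space. This device is classical [2, Chapter 7], and related linearizations are used for numerical indices in [5, 17].

**Lemma 4.2.** *Let $T:X\to X$ be $\sigma$-strongly accretive and Lipschitz, and put $\ell=\operatorname{Lip}(I-\rho T)$. Then:*

(a) $\gamma_\rho(I,T)\ge\rho\sigma/(\rho\sigma+\ell)$;

(b) *if $T$ is $L$-Lipschitz, then $\ell\le\Lambda_\rho$.*

*Proof.* (a) Take $g=I$. For $x,y\in X$ and $P\in\mathcal P$, put $v=P(Ex-Ey)$ and $e=x-y-v$. By Lemma 2.3(a), some $x^*\in D(v)$ satisfies
$$\|v\|\le x^*(E(y+v)-Ey)+x^*(Ex-E(y+v))\le(1-\rho\sigma)\|v\|+\ell\|e\|.$$
Thus $\rho\sigma\|v\|\le\ell\|e\|$, and $\|x-y\|\le(1+\ell/(\rho\sigma))\|e\|$.

(b) Apply an element of $D(h^+)$ to the identity (2.3) for $A=T$. This gives
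$$\operatorname{Lip}(I-\lambda T)\le\frac{1+\lambda^2L^2}{1+\lambda\sigma},\quad\forall\lambda>0.\tag{4.4}$$
Fix $x\ne y$ and put $h=x-y$. Let $V$ be a finite-dimensional subspace containing $h$, and let $\varepsilon>0$. Convolve the mapping $V\ni v\mapsto T(y+v)$ with a smooth probability density on $V$ supported in the ball of radius $\varepsilon$. The result is a smooth mapping $T_{V,\varepsilon}:V\to X$. The linear operator
$$S_{V,\varepsilon}=\int_0^1T'_{V,\varepsilon}(th)\,dt:V\to X$$
satisfies $\|S_{V,\varepsilon}h-(Tx-Ty)\|\le2L\varepsilon$. Averaging does not increase Lipschitz constants, so for all real $\alpha,\beta$,
$$\|\alpha v+\beta S_{V,\varepsilon}v\|\le\operatorname{Lip}(\alpha I+\beta T)\|v\|,\quad\forall v\in V.$$

Direct the pairs $(V,\varepsilon)$ by increasing $V$ and decreasing $\varepsilon$, and take an ultrafilter $\mathcal U$ containing all tails. The formula
$$(Cx^*)(v)=\lim_{\mathcal U}x^*(S_{V,\varepsilon}v)$$
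defines a linear operator $C$ on $X^*$ such that
$$\|\alpha I+\beta C\|\le\operatorname{Lip}(\alpha I+\beta T),\qquad(Cx^*)(h)=x^*(Tx-Ty).$$
In particular $\|C\|\le L$, and (4.4) gives
$$\|e^{-tC}\|=\lim_n\|(I-tC/n)^n\|\le e^{-\sigma t},\quad t\ge0.$$
For $\|x^*\|\le1$, the function $\varphi(t)=(e^{-tC}x^*)(h)/\|h\|$ therefore lies in $U$. Hence
$$x^*(h-\rho(Tx-Ty))=(\varphi(0)+\rho\varphi'(0))\|h\|\le\Lambda_\rho\|h\|.$$
Taking the supremum over $x^*$ proves (b). ∎

**Theorem 4.3.** *Let $X$ be any real Banach space and $g=I$. Let $T$ be $\sigma$-strongly accretive and $L$-Lipschitz, where $0<\sigma<L$, and let $d$ be $s$-Lipschitz.*

(a) *If $W$ satisfies (2.2) for a given $\rho$ and*
$$\mu s<\frac{\rho\sigma}{\rho\sigma+\Lambda_\rho},\tag{4.5}$$
*then (4.1) holds, so Theorem 4.1 applies.*

(b) *Suppose (2.2) holds for all $\rho$ with the same $\mu$; for retraction type, one $\rho$ suffices to ensure this. If*
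$$\mu s<\frac\sigma{\sigma+R},\tag{4.6}$$
*then (4.1) holds for some $\rho$, and Theorem 4.1 applies with that $\rho$. The right side of (4.6) is at least $\sigma/(\sigma+L)$, with equality when $L\ge4\sigma$.*

(c) *Both bounds are best possible over all Banach spaces, for all $0<\sigma<L$ and $\rho>0$. With equality in (4.5) or (4.6), there are problems with linear $T$ which have no solution, and others which have infinitely many. For (4.6) they can be taken of retraction type, and with $\dim X=3$ if $L\ge4\sigma$.*

*Proof.* Part (a) follows from Lemma 4.2. Part (b) follows from (a) and Lemma 4.1.

For (c), let $X=\mathbb R\times Y$ with norm $|r|+\|\phi\|_Y$, and put
$$T(r,\phi)=(\sigma r,-\phi'),\qquad P(r,\phi)=(r+\phi(0),0).$$
Then $\|T\|\le L$, $P\in\mathcal P$ and $P^2=P$. By Taylor's formula, $e^{-tT}(r,\phi)=(e^{-\sigma t}r,\phi(\cdot+t))$, so $\|e^{-tT}\|\le e^{-\sigma t}$ for $t\ge0$. For $x^*\in D(x)$, the inequality $x^*(e^{-tT}x)\le e^{-\sigma t}\|x\|$ is an equality at $t=0$. Differentiating there shows that $T$ is $\sigma$-strongly accretive.

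For (4.5), let $\varphi\in U$ attain $\Lambda_\rho$. For (4.6), let $\varphi$ attain $R$ and take $\rho=1$. Both maxima are positive, so $\|\varphi\|_Y=1$. Set
$$r_0=\frac{\varphi(0)+\rho\varphi'(0)}{\rho\sigma},\qquad h=(r_0,\varphi).$$
Choose $\psi\in X^*$ with $\psi(h)=1$ and $\|\psi\|=1/(1+r_0)$. This norm is the right side of (4.5), respectively (4.6). Let $d=I$, $f=0$ and $j\in\{0,1\}$. By Lemma 2.3(b), we may define $W$ by
$$J_\rho^{W(\cdot,y)}z=Pz+(j+\psi(y))(0,\varphi).\tag{4.7}$$
Then (2.2) holds with $\mu=\|\psi\|$.

By (3.2), a point $u=(r,\phi)$ solves (2.1) exactly when, with $t=j+\psi(u)$,
$$\phi=t\varphi,\qquad r=(1-\rho\sigma)r+t(\varphi(0)+\rho\varphi'(0)).$$
Equivalently, $u=th$ with $t=j+t$. There is no solution for $j=1$, and there is a line of solutions for $j=0$.

In the case of (4.6) we have $P(0,\varphi)=0$. Together with $P^2=P$, this shows that (4.7) is a sunny nonexpansive retraction, so $W$ is of retraction type. If $L\ge4\sigma$, use the rescaled function (4.3) and replace $Y$ by $\operatorname{span}\{\varphi,\varphi'\}$, which is invariant under differentiation. ∎

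We return to a general mapping $g$, with constants in the form used in [13].

**Theorem 4.4.** *Let $X$ be any real Banach space. Suppose that $I-g$ is $l$-Lipschitz, $d$ is $s$-Lipschitz, and $I-M$ is Lipschitz and $\sigma$-strongly accretive. Let $W$ and all $W_n$ satisfy (2.2), with $W_n(\cdot,y)\xrightarrow{G}W(\cdot,y)$ for each $y$. Put $k=l+\mu s$ and $\ell=\operatorname{Lip}((1-\rho)I+\rho M)$.*

(a) *All conclusions of Theorem 4.1 hold if*
$$k+|1-\rho|l+\frac\ell{\ell+\rho\sigma}<1.$$

(b) *If $k+|1-\rho|l+\ell<1$, then (2.1) has a unique solution, and Algorithm 3.1 with $\pi_n=(\rho,1,1,1)$ converges strongly to it. When $I-M$ is $L$-Lipschitz with $L>\sigma$, it is enough that*
$$k+|1-\rho|l+e^{-\rho\sigma}+\rho^2L^2/2<1.$$

*Proof.* In both cases $l<1$, so $g$ is Lipschitz, strongly accretive and onto. The mapping $E$ differs from $I-\rho(I-M)$ by an $|1-\rho|l$-Lipschitz mapping. Since $\|P\|\le1$ for $P\in\mathcal P$, Lemma 4.2(a) gives
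$$\gamma_\rho(g,T)\ge\gamma_\rho(I,I-M)-l-|1-\rho|l\ge\frac{\rho\sigma}{\rho\sigma+\ell}-l-|1-\rho|l.$$
This proves (a).

For (b), Definition 2.3 gives directly
$$\gamma_\rho(g,T)\ge1-l-\operatorname{Lip}(E).\tag{4.8}$$
Since $\operatorname{Lip}(E)\le\ell+|1-\rho|l$, condition (4.1) holds and there is a unique solution $u$. By Remark 3.1,
$$\|F_nx-u\|\le(k+|1-\rho|l+\ell)\|x-u\|+d_n.$$
This is an estimate of the form (4.2) with $\theta<1$, so the end of the proof of Theorem 4.1 applies. The last assertion follows from Lemmas 4.1(c) and 4.2(b). ∎

**Remark 4.1.** For $\rho\le1$, estimate (4.7) of [13] shows that the hypotheses of [13, Theorem 4.1] imply $k+|1-\rho|l+\ell<1$. Then $I-M$ is $(1-\ell)/\rho$-strongly accretive, so Theorem 4.4(b) contains that result.

For $\rho>1$, the same estimate multiplies a one-sided inequality by the negative number $1-\rho$, and the theorem of [13] can fail. Take $X=\mathbb R$, $a=b=c=d=g=I$, $N(x,y,z)=x-y+z$, $W=W_n=0$ and $f=1$. There is no solution. Yet conditions (4.2) and (4.6) of [13] hold with $\rho=2$, $\xi=5/4$, $l=\mu=1/10$ and all other Lipschitz and monotonicity constants equal to 1.

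**Remark 4.2.** Condition (4.1) also recovers the Hilbert space bounds of [15, 18]. Let $X$ be a Hilbert space, $g=I$, and $T$ be $\sigma$-strongly monotone. Put $h=x-y\ne0$ and $w=Tx-Ty$. Since $\|2P-I\|\le1$ for $P\in\mathcal P$,
$$\|h-P(h-\rho w)\|\ge\frac{\|h+\rho w\|-\|h-\rho w\|}2\ge\frac{\rho\langle w,h\rangle}{\sqrt{\|h\|^2+\rho^2\|w\|^2}}.$$
As $\|h\|\le\|w\|/\sigma$, it follows that $\sup_\rho\gamma_\rho\ge\inf\langle w,h\rangle/(\|w\|\|h\|)$. For $L$-Lipschitz $T$, this infimum is at least $\sigma/L$. If $T$ is also a gradient, it is at least $2\sqrt{\sigma L}/(\sigma+L)$, by [18, Lemma 3.4].

On the other hand, $\sigma+R\ge\sigma+\sqrt{L^2-\sigma^2}>L$. By Theorem 4.3(c), the bound $\sigma/L$ therefore does not extend to all Banach spaces. The number $\sigma/(\sigma+L)$ has appeared before as a non-optimal condition for translated sets in Hilbert spaces; see [18, Remark 5.7].

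**Remark 4.3.** The operator in the proof of Theorem 4.3(c) has $\|I-\rho T\|\ge\Lambda_\rho$, so Lemma 4.2(b) is sharp. With Lemma 4.1(c), it improves the bound $e^{-\rho\sigma}+e^{\rho L}-1-\rho L$ obtained for norms on $\mathbb R^n$ in [6, Lemma 19]. For $\sigma<L<4\sigma$, the threshold (4.6) is still exact, but we have no closed formula for $R$.

## 5. Examples

The first example has non-Lipschitz data in a space which is neither smooth nor reflexive. The second displays the loss of existence at the threshold.

**Example 5.1.** Let $X=C[0,1]$, $g=I$, $a(u)=u^{1/3}$ (the real cube root), $N(x,y,z)=-x$ and $\rho=1$. Then $Tu=u+u^{1/3}$ is uniformly continuous but not Lipschitz. We show that $\gamma_1\ge1/2$.

Put $h=x-y$, $z=Ex-Ey$ and $v=Pz$, where $P\in\mathcal P$. Then $hz\le0$ pointwise. If $v\ne0$, Lemma 2.3(a) gives $x^*\in D(v)$ with $x^*(z)>0$. The measure representing $x^*$ is $\operatorname{sgn}v$ times a probability measure on $\{|v|=\|v\|\}$. Hence at some point $t$ of this set $v(t)z(t)>0$, and so $v(t)h(t)\le0$. It follows that $\|h-v\|\ge\|v\|$, which also holds when $v=0$. Therefore $\|h\|\le2\|h-v\|$.

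Theorem 4.1(a) and (b) now apply to every $W$ and $d$ with $\mu s<1/2$. For instance, let $W(v,y)=-v''$ on the functions $v\in C^2[0,1]$ that agree with $y$ at $0$ and $1$. The maximum principle gives (2.2) with $\mu=1$. Problem (2.1) is then the nonlocal boundary value problem
$$-u''+u+u^{1/3}=f,\qquad u(0)=d(u)(0),\quad u(1)=d(u)(1).$$

**Example 5.2.** Let $\sigma=1/4$ and $L=1$. Give $\mathbb R^3$ the norm $\|(r,x_1,x_2)\|=|r|+\|\phi\|_Y$, where
$$\phi''+\phi'+\tfrac34\phi=0,\qquad\phi(0)=x_1,\quad\phi'(0)=x_2.$$
The construction of Theorem 4.3(c) becomes
$$T(r,x_1,x_2)=\big(\tfrac14r,\ -x_2,\ \tfrac34x_1+x_2\big),\qquad Q_y(r,x_1,x_2)=(r+x_1,\ 0,\ 1+\psi(y)),$$
with $\psi(r,x_1,x_2)=(r+x_2)/5$. Here $\mu=1/5=\sigma/(\sigma+L)$, which is below the Hilbert space bound $1/4$. The equation $u=Q_u(u-Tu)$ forces $x_1=0$, $r=4x_2$ and $x_2=1+x_2$, so it has no solution. By Theorem 4.3(b), every problem of retraction type with $g=d=I$, these $\sigma$ and $L$, and $\mu<1/5$ has a unique solution, in any Banach space.
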